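# Mechanisms for Collaborative Federated Learning: The Exact Price of Data Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapley-type payments in collaborative federated learning reward an agent for splitting its data across fake identities. The known cure is to value every sample separately. This paper asks how much of the reward is unavoidable when the platform evaluates each identity at only a few contribution levels.

We allow all monotone data valuations and all randomized mechanisms with nonnegative payments that satisfy the null player, symmetry, additivity and efficiency axioms. Suppose a mechanism uses $b$ levels on average for an agent with $m$ samples, and splitting multiplies that agent's expected payment by at most $R$. We prove
$$R\,b\ \ge\ Q(m)\sim\sqrt{\pi m/2},$$
where $Q$ is Ramanujan's function. Equality is attainable for every $m$ and every $b\in[1,Q(m)]$. With one level, an explicit mechanism lowers the Shapley value's worst-case gain from $m$ to $Q(m)$. With $Q(m)$ levels, another removes the gain entirely. For one level, at most $m$ samples and at most $k$ identities, the optimal gain is of order $\min\{k,\sqrt{k\log m/\log k}\}$.

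## 1. Introduction

A federated learning (FL) platform pays for data that it never sees. It learns what the data are worth by training on selected contributions and testing the result. Each such evaluation is expensive, so the platform usually treats an account's dataset as a single unit. The accounts, however, are chosen by the agents.

Qi and Zhu (2024) study this tension in their multi-action collaborative federated learning (MCFL) framework, where an agent with $m$ samples has $m$ positive contribution levels. When value is a strictly concave function of data volume, their multi-action Shapley value leads every agent to open one account per sample, and they relate this fragmentation to higher synchronization cost. They set aside a sample-by-sample alternative, partly for its complexity. They close by asking about fair mechanisms that resist splitting when data have synergies.

If volume alone determines value, paying in proportion to volume makes splitting irrelevant. The difficulty arises when samples differ. A platform can then evaluate whole datasets, which is cheap and manipulable, or single samples, which is robust and costly. The multi-action viewpoint suggests treating the number of levels as a design variable. We ask: *(1) With a given number of levels, how small can a fair, budget-balanced mechanism make the gain from splitting? (2) How many levels remove the gain? (3) What changes if an agent can open only a few accounts?*

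### 1.1 Main Contributions and Outline

One constant governs the first two questions:
$$Q(m)=1+\frac{m-1}{m}+\frac{(m-1)(m-2)}{m^2}+\cdots=\sqrt{\frac{\pi m}{2}}-\frac13+o(1).$$
The product of the number of levels and the worst-case gain is at least $Q(m)$, and the bound is tight. The table compares existing mechanisms with the two that we introduce. A gain of 1 means that splitting never pays.

| Mechanism | Levels | Worst-case gain |
|---|---|---|
| Shapley value over identities | $1$ | $m$ |
| MCFL Shapley value (Qi and Zhu 2024) | $m$ | at least $m$ |
| Sum of sample-level Shapley values (Lee et al. 2025) | $m$ | $1$ |
| Envelope mechanism (Theorem 4.2) | $1$ | $Q(m)$, optimal |
| Lazy mechanism (Theorem 4.3) | $Q(m)$ on average, optimal | $1$ |

The existing mechanisms all have a product of at least $m$. To our knowledge, ours are the first tight bounds on the gain from splitting over all mechanisms that satisfy the four axioms and may use sample counts.

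Section 3 gives the model. Section 4 presents the trade-off, including the case of a single budget of levels for agents of all sizes. Section 5 gives a numerical illustration, and Section 6 answers the third question. All proofs are in the appendices.

## 2. Literature Review

**Cooperative Games and Shapley Value.** Our axioms adapt those of Shapley (1953). Because a mechanism may use sample counts, they no longer determine a unique rule. We use the random-order values of Weber (1988) and the arrival-time representation of Owen (1972). Weight-dependent orders also underlie weighted Shapley values (Kalai and Samet 1987). The MCFL Shapley value builds on Hsiao and Raghavan (1993). We optimize over the rules that the axioms permit.

**False-Name Manipulation.** Aziz et al. (2011) and Gafni et al. (2021) bound the effect of splitting under particular voting power indices. Knudsen and Østerdal (2012) give possibility and impossibility results for exact immunity, and Han et al. (2020) study replication in submodular games. Burnat and Davidson (2026) show that Shapley payments over reported identities are manipulable on monotone games, and they compute the gain of semivalues on unanimity games. Their defense against disjoint splits needs evidence of common ownership. Our mechanisms need no such evidence, and our lower bounds do not fix the rule.

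**Sample-Level Valuation.** Valuing indivisible units is the established route to immunity (Sprumont 2005, Ohta et al. 2008). The closest work is Lee et al. (2025), who characterize the sum of sample-level Shapley values by invariance to regrouping and approximate it under stability assumptions. Permutation sampling (Castro et al. 2009) delivers this payment in expectation with $m$ evaluations per agent. We deliver it with $Q(m)$ on average, with no stability assumption, and show that fewer levels cannot suffice.

**Universal Coding and Lazy Online Algorithms.** We borrow two devices. Normalizing the upper envelope of a family of densities is the minimax construction of Shtarkov (1987). Following prescribed marginal distributions while rarely changing state, by coupling or by a randomly shifted grid, comes from online learning (Kalai and Vempala 2005, Geulen et al. 2010). The added difficulty here is that the mechanism also applies to the fake identities, so it determines the deviations that it must withstand.

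## 3. The Framework

### 3.1 Agent

Let $D$ be a finite set of samples. A *valuation* is a function $v:2^D\to\mathbb R$ that is nondecreasing under inclusion, with $v(\emptyset)=0$. This includes increasing functions of volume and allows both redundancy and synergy.

A coalition $\mathcal A$ of identities holds a partition $(S_i)_{i\in\mathcal A}$ of $D$ into nonempty sets. The *size* of identity $i$ is $\tau_i=|S_i|$. An agent holding $S$ may use one identity, or may *split* by partitioning $S$ among several. It collects the payments of all its identities. Sample counts are truthful, and samples are not fabricated or duplicated. Except where noted, they are not withheld.

### 3.2 Platform

Knowing only the profile $\tau$, a *mechanism* draws at random a partition of each identity's numbered samples into *batches*, together with a payment rule. The rule maps each monotone game on the set of batches to nonnegative payments for the identities. It is applied to the restriction of $v$ to unions of batches. We write $\psi_i(v)$ for the expected payment of identity $i$.

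Every mechanism in this paper is required to satisfy four axioms.

**Axiom 1 (Null player).** In every draw, an identity whose batches never change the value is paid zero.

**Axiom 2 (Symmetry).** Expected payments do not depend on the names of identities.

**Axiom 3 (Additivity).** In every draw, payments are additive in the game.

**Axiom 4 (Efficiency).** In every draw, payments sum to $v(D)$.

### 3.3 Levels and Splitting Gain

**Definition 3.1.** The number of *levels* $b_\psi(m)$ is the supremum, over profiles, of the expected number of batches of an identity of size $m$. A *one-level* mechanism never subdivides an identity.

**Definition 3.2.** The *gain* $R_\psi(m)$ is the least $R\ge1$ with the following property. For every valuation and every configuration of other identities, no split gives an agent with $m$ samples more than $R$ times its expected payment under one identity. If no such $R$ exists, the gain is infinite.

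For example, let $v(X)=1$ for all nonempty $X$, and let the agent face $N$ identities of size one. The Shapley value over identities and the MCFL Shapley value both pay it $1/(N+1)$. After a complete split, both pay it $m/(N+m)$. Their gains are therefore at least $m$. For the Shapley value over identities, Appendix F.1 gives the matching upper bound.

## 4. Mechanisms and the Gain from Data Splitting

### 4.1 A Lower Bound for All Mechanisms

**Theorem 4.1.** *Every mechanism satisfies $R_\psi(m)\,b_\psi(m)\ge Q(m)$ for all $m\ge1$.*

The proof uses a simple valuation. The agent holds a rare class of samples. Every other sample is worth one unit, and a training set earns a bonus of one unit if the rare class is at least proportionally represented in it. An unsplit agent can collect the bonus at most once per batch. A fully split agent collects it $Q(m)$ times on average in a large federation, because the balance is repeatedly lost and restored along a random order.

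### 4.2 The Optimal One-Level Mechanism

All our constructions have the following form.

**Definition 4.1 (Release Mechanism).** Independently for each identity, the platform draws release times for its samples. Their joint law is exchangeable and depends only on the identity's size, and each time has a density. Samples of an identity with equal times form a batch. Batches are added in time order, and each batch earns its marginal contribution for its identity.

Payments are nonnegative and Axioms 1–4 hold. One run costs one evaluation of $v$ per batch.

Let
$$\beta_{r,m}(t)=m\binom{m-1}{r-1}t^{r-1}(1-t)^{m-r},\qquad e_m(t)=\max_{1\le r\le m}\beta_{r,m}(t),\qquad t\in[0,1].$$
Here $\beta_{r,m}$ is the density of the $r$th smallest of $m$ independent uniform variables. The envelope $e_m$ has integral $Q(m)$ by Lemma A.1.

**Definition 4.2 (Envelope Mechanism).** An identity of size $m$ releases all its samples at one time, drawn from the density $e_m/Q(m)$.

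**Theorem 4.2.** *The envelope mechanism has $b_\psi(m)=1$ and $R_\psi(m)=Q(m)$ for all $m$. Its gain stays $Q(m)$ if agents may also withhold samples.*

A single mechanism is thus optimal among one-level mechanisms at every size. For large $m$ its release density approaches the arcsine density $1/(\pi\sqrt{t(1-t)})$. Compared with the Shapley value, it places large identities more often near the beginning or the end of the order.

### 4.3 Removing the Gain with the Fewest Levels

Fix a size $m$ and let $p_x(t)=\binom mx t^x(1-t)^{m-x}$ for $0\le x\le m$. This function increases on $[0,x/m]$ and decreases on $[x/m,1]$. Write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$.

**Definition 4.3 (Lazy Mechanism).** Start with count $x=0$ and a height $y$ uniform on $(0,1)$. While $x<m$, repeat the following steps.

1. Let $t\in(x/m,1)$ solve $p_x(t)=y$.
2. Draw $j\in\{0,\dots,m\}$ with probability proportional to $(p_j'(t))_+$. Necessarily $j>mt>x$.
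3. At time $t$, release $j-x$ uniformly chosen unreleased samples. Replace $(x,y)$ by $(j,p_j(t))$.

**Theorem 4.3.** *The lazy mechanism has $b_\psi(m)=Q(m)$ and $R_\psi(m)=1$ for all $m$. Each identity's expected payment is the sum of the Shapley values of its samples in the game $(D,v)$.*

By Theorem 4.1, no mechanism removes the gain with fewer levels at any size. Expected payments do not depend on how anyone splits. Hence any positive cost per account makes a single identity strictly dominant for a risk-neutral agent.

Qi and Zhu (2024) state that the four axioms exclude robustness to splitting. That statement rests on the uniqueness of the Hsiao–Raghavan value, whose characterization also prescribes weights for the levels. Axioms 1–4 above impose no such weights.

### 4.4 Intermediate Numbers of Levels

Mixing the two mechanisms attains the lower bound at every intermediate point.

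**Corollary 4.4.** *For every $m$ and every $b\in[1,Q(m)]$, some mechanism has $b_\psi(m)=b$ and $R_\psi(m)=Q(m)/b$.*

That mechanism is tailored to one size and may use more than $b$ levels at other sizes. Imposing the same budget on all sizes costs only a constant factor.

**Theorem 4.5.** *For every $b\ge1$, there is a mechanism such that, for all $m$,*
$$b_\psi(m)\le b\qquad\text{and}\qquad R_\psi(m)\le\max\{1,\ 111\sqrt m/b\}.$$

Small identities follow the lazy mechanism, and large ones round their release times to a random grid. The grid widens slightly with size, so that an unsplit identity covers the rounding errors of its parts.

## 5. Numerical Illustration

Qi and Zhu (2024) use a skin-lesion benchmark with six centers. Evaluating $Q$ at their sample counts gives the following values. No simulation is involved.

| Samples $m$ | 12,413 | 3,954 | 3,363 | 2,259 | 819 | 439 |
|---|---|---|---|---|---|---|
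| $Q(m)$ | 139.3 | 78.5 | 72.3 | 59.2 | 35.5 | 25.9 |

For the largest center, the envelope mechanism lowers the worst-case gain from 12,413 to about 139. This is still large, and no one-level mechanism does better. A platform that wants immunity must therefore subdivide. One run of the lazy mechanism takes about 411 evaluations on average, whereas one sample-level permutation takes 23,247. Both balance the budget exactly and give the same expected payments. We make no claim about their relative variance.

## 6. Extensions

### 6.1 A Limited Number of Identities

Let $R_\psi(m,k)$ be the gain when the agent has at most $m$ samples and uses at most $k$ identities. Let $R^*(m,k)$ be its infimum over one-level mechanisms. The Shapley value has gain $k$ for $k\le m$.

**Theorem 6.1.** *There is an absolute constant $c_0>0$ such that, for all $2\le k\le m$,*
$$c_0\min\Big\{k,\sqrt{\tfrac{k\log m}{\log k}}\Big\}\ \le\ R^*(m,k)\ \le\ \min\Big\{k,\ 6\sqrt{\tfrac{k\log m}{\log k}}\Big\}.$$

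Sample counts thus give a square-root improvement when $m$ is polynomial in $k$. They give at most a constant factor once $m\ge k^k$. The reason is that a large agent can imitate identities at every smaller scale, and one release distribution must guard against all these scales.

### 6.2 The Role of Additivity

Theorem 4.1 fails without Axiom 3. Divide $v(D)$ among the non-null identities in proportion to their sizes. This one-level rule satisfies the other axioms and has gain 1. Indeed, a split leaves every non-null rival non-null, and the parts of a null identity are null. However, the rule pays an almost worthless dataset as much as a valuable one of equal size.

## 7. Conclusions

Under the four axioms, resistance to splitting and the number of evaluated levels trade off exactly, with constant $Q(m)$. About $\sqrt{\pi m/2}$ levels are necessary and sufficient for immunity under all monotone valuations, including those with synergies.

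Our lower bounds use valuations that mix redundancy and synergy, so narrower classes may allow smaller gains. Two further questions remain open here: the exact optimum under a common budget in Theorem 4.5, and the trade-off for several levels when agents may also withhold data.

## Appendix A. Preliminaries

Cauchy's form of Abel's identity (Riordan 1968, Section 1.5) gives, with $0^0=1$,
$$Q(m)=\sum_{j=0}^{m-1}\prod_{i=1}^j\Big(1-\frac im\Big)=\sum_{r=1}^m\binom mr\Big(\frac rm\Big)^r\Big(1-\frac rm\Big)^{m-r}.\tag{1}$$
The asymptotic expansion in Section 1.1 is classical (see Flajolet et al. 1995). Bounding the $j$th product by $e^{-j^2/(2m)}$ gives $Q(m)\le1+\sqrt{\pi m/2}\le3\sqrt m$.

**Lemma A.1.** *For $0<t<1$ we have $e_m(t)=\beta_{\lceil mt\rceil,m}(t)$. Moreover, $\int_0^1e_m=Q(m)$.*

*Proof.* The ratio $\beta_{r+1,m}(t)/\beta_{r,m}(t)=(m-r)t/(r(1-t))$ is at least 1 exactly when $r\le mt$. This gives the first claim. Let $B_r\sim\mathrm{Bin}(m,r/m)$. Since $\int_0^t\beta_{r,m}=\Pr(\mathrm{Bin}(m,t)\ge r)$,
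$$\int_0^1e_m=\sum_{r=1}^m\big[\Pr(B_r\ge r)-\Pr(B_{r-1}\ge r)\big]=\sum_{r=1}^m\Pr(B_r=r).$$
This equals $Q(m)$ by (1). ∎

**Additional Notation.** Fix a release mechanism and an agent holding $S$. A *test* is a nondecreasing function $h:2^S\to\{0,1\}$ with $h(\emptyset)=0$ and $h(S)=1$. Let $X_t$ be the part of $S$ released by time $t$ under one identity, and let $\tilde X_t$ be the corresponding set under a given split. Put
$$G_h(t)=\mathbb E\,h(X_t),\qquad \tilde G_h(t)=\mathbb E\,h(\tilde X_t).$$
These are the distribution functions of the *hitting time* at which $h$ becomes 1. They are absolutely continuous, because the hitting time is one of the release times.

**Lemma A.2.** *If $\tilde G_h'\le R\,G_h'$ almost everywhere for every test $h$, then the split multiplies the agent's expected payment by at most $R$.*

*Proof.* Let $Y_t$ be the set released by the other identities by time $t$. For $C\subseteq D\setminus S$, decomposition into level sets gives $v(C\cup\cdot)-v(C)=\sum_h\lambda_{C,h}h$ with $\lambda_{C,h}\ge0$. Distinct identities release independently and almost surely at distinct times. The expected payment under one identity is therefore
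$$\sum_{C,h}\lambda_{C,h}\int\Pr(Y_t=C)\,G_h'(t)\,dt.\tag{2}$$
The expected total after the split is the same expression with $\tilde G_h$ in place of $G_h$. ∎

We also use a standard fact, known as the signature representation (Samaniego 1985). For i.i.d. continuous times, the relative order is independent of the order statistics. The relative order determines which order statistic is the hitting time of a test. Hence the density of the hitting time is a convex combination of order-statistic densities.

## Appendix B. Proof of Theorem 4.1

Let the agent hold $S$ with $|S|=m$. Let $O$ consist of $N$ further samples, each held by its own identity. Put $c(X)=|X\cap O|$ and $r_j=\max\{1,\lceil mj/N\rceil\}$, and define
$$v(X)=c(X)+\mathbf 1\{|X\cap S|\ge r_{c(X)}\}.$$
Adding a sample of $O$ changes $v$ by an amount in $[0,2]$. Adding any subset of $S$ changes it by an amount in $[0,1]$. Thus $v$ is a valuation.

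**Step 1: One identity earns at most $b_\psi(m)$.** Fix a draw of the mechanism. For a union of batches $X$, let $u(X)$ be the number of the agent's batches in $X$. By the bounds just noted, $u+2c-v$ is a monotone game on batches. Additivity and nonnegativity imply that the agent's payment under $v$ is at most its payment under $u+2c$.

The agent is null in $2c$, and every other identity is null in $u$. By Axioms 1, 3 and 4, its payment under $u+2c$ equals its number of batches. Taking expectations gives the bound.

**Step 2: A complete split earns $Q(m)-o(1)$.** After the split, every identity has size one. Expected payments then satisfy Shapley's axioms on monotone games. The axioms determine payments on nonnegative multiples of unanimity games, and hence on all monotone games by additivity. So the expected payments are the Shapley value, which is the release mechanism with independent uniform times. By (2), the agent receives
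$$\int_0^1\mathbb E\big[\beta_{r_J,m}(t)\big]\,dt,\qquad J\sim\mathrm{Bin}(N,t).$$
If $mt$ is not an integer, then $r_J=\lceil mt\rceil$ with probability tending to one as $N\to\infty$. By bounded convergence and Lemma A.1, the integral tends to $Q(m)$.

The two steps give $Q(m)\le R_\psi(m)\,b_\psi(m)$. ∎

## Appendix C. Proof of Theorem 4.2

Under one identity, $G_h'=e_m/Q(m)$ for every test $h$. By Lemma A.2 and Theorem 4.1, it suffices to show that $\tilde G_h'(t)\le e_m(t)$ for every split, every test and every $t\in(0,1)$.

Let the parts have sizes $s_1,\dots,s_k$, release densities $f_i=e_{s_i}/Q(s_i)$, and distribution functions $F_i$. By independence, $\tilde G_h$ is a polynomial in $F_1,\dots,F_k$ whose coefficients depend only on $h$ and the partition. So $\tilde G_h'(t)$ depends on the release laws only through the numbers $F_i(t)$ and $F_i'(t)$. We replace the laws by simpler ones that preserve these numbers.

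Fix $t$, and choose $r_i$ with $\beta_{r_i,s_i}(t)=e_{s_i}(t)$. The function
$$g_i=f_i-\beta_{r_i,s_i}/Q(s_i)$$
is nonnegative, vanishes at $t$, and has integral $1-1/Q(s_i)$. Give the $m$ samples independent uniform variables. Using independent additional randomness, release part $i$:

- at the $r_i$th smallest of its own uniform variables, with probability $1/Q(s_i)$;
- at time $-\infty$, with probability $\int_0^tg_i$;
- at time $+\infty$, with probability $\int_t^1g_i$.

At $t$, the new distribution function has value $F_i(t)$ and derivative $f_i(t)$. Hence $\tilde G_h'(t)$ is unchanged.

Now condition on the three-way choices and on the relative order of all $m$ uniform variables. The hitting time is then either infinite or a fixed order statistic of these variables. The order statistics are independent of the conditioning. Therefore
$$\tilde G_h'(t)=\sum_{r=1}^m\pi_r\,\beta_{r,m}(t)\le e_m(t)$$
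for some $\pi_r\ge0$ with $\sum_r\pi_r\le1$.

If samples are withheld, give them release time $+\infty$. Formula (2) and the argument above still apply. ∎

## Appendix D. Proofs of Theorem 4.3 and Corollary 4.4

### D.1 Proof of Theorem 4.3

A count $j\ge1$ is entered at a time in $(0,j/m)$, so its height lies in $(0,p_j(j/m))$. If $j<m$, it is left after time $j/m$. The procedure is therefore well defined, its times increase, and it ends within $m$ steps.

We claim that, for every $x$ and every $0\le y\le p_x(x/m)$,
$$\Pr(\text{count }x\text{ is visited with height at most }y)=y.\tag{3}$$
This holds for $x=0$ by construction. When (3) holds for some $x<m$, the time at which count $x$ is left has sub-probability density $(p_x')_-$.

Suppose (3) holds for all counts below $j$, and let $0<t<j/m$. Every $x$ with $p_x'(t)<0$ satisfies $x<mt<j$. The total density of departures at time $t$ from counts below $j$ is thus
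$$\sum_{x=0}^m(p_x'(t))_-=\sum_{x=0}^m(p_x'(t))_+,$$
where the equality uses $\sum_xp_x\equiv1$. The right side is the normalizing constant in step 2. So count $j$ is entered with density $p_j'(t)$ on $(0,j/m)$. Its height is $p_j(t)$ and $p_j(0)=0$, which proves (3) for $j$.

By (3), count $x$ is visited with probability $p_x(x/m)$. The expected number of batches is therefore $\sum_{x=1}^mp_x(x/m)$, which is $Q(m)$ by (1).

Up to a null event, the count at time $t$ equals $x$ exactly when $x$ is visited with height below $p_x(t)$. By (3), this has probability $p_x(t)$. Given the count, the released set is uniform. Thus, at each fixed time $t$, samples are present independently with probability $t$.

Expression (2) depends only on these fixed-time laws. It therefore has the same value as when all samples have independent uniform release times. That value is the sum of the Shapley values of the agent's samples, which does not depend on any split. ∎

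### D.2 Proof of Corollary 4.4

The case $m=1$ is immediate, so let $m\ge2$ and $\alpha=(b-1)/(Q(m)-1)$. An identity of size $m$ follows the lazy rule with probability $\alpha$ and the envelope rule otherwise. All other sizes follow the lazy rule. Then $b_\psi(m)=\alpha Q(m)+1-\alpha=b$.

In a split into two or more parts, every part is lazy. By Appendix D.1, $\phi=\tilde G_h'$ is the hitting-time density under independent uniform times. The signature representation gives $\phi\le e_m$. Hence
$$G_h'=\alpha\phi+(1-\alpha)\frac{e_m}{Q(m)}\ge\frac{b}{Q(m)}\,\phi.$$
Lemma A.2 gives $R_\psi(m)\le Q(m)/b$, and Theorem 4.1 gives equality. ∎

## Appendix E. Proof of Theorem 4.5

Let $Z$ have distribution function $\sin^2x$ on $[0,\pi/2]$. We first show that its order statistics cannot concentrate on very short intervals.

**Lemma E.1.** *Let $\phi$ be the density of the $r$th smallest of $n\le m$ independent copies of $Z$, and let $\delta=1/(4\sqrt m)$. Then $\delta\,\phi(t)\le\int_{t-2\delta}^{t+2\delta}\phi$ for all real $t$.*

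*Proof.* We have $\phi(x)\propto\sin^{2r-1}x\,\cos^{2n-2r+1}x$ on $[0,\pi/2]$. This density is unimodal, and its mode $x^*$ satisfies $\sin^2x^*=(2r-1)/(2n)$. If $|t-x^*|\ge\delta$, integrate from $t$ a distance $\delta$ toward the mode.

Otherwise, the interval of integration contains $[x^*-\delta,x^*+\delta]$. Both $\sin x^*$ and $\cos x^*$ are at least $1/\sqrt{2n}\ge2\delta$. So on this smaller interval, sine and cosine are at least half their values at $x^*$, and
$$-(\log\phi)''(x)=\frac{2r-1}{\sin^2x}+\frac{2n-2r+1}{\cos^2x}\le16n.$$
It follows that $\phi(x)\ge e^{-8n\delta^2}\phi(x^*)\ge\phi(t)/2$ there. The interval has length $2\delta$, which gives the claim. ∎

*Proof of Theorem 4.5.* If $b<3$, use the envelope mechanism, whose gain is at most $3\sqrt m\le9\sqrt m/b$. Assume $b\ge3$ and put $w=3/b\le1$.

**Step 1: The mechanism.** Call a size $s$ *small* if $sw^2\le1$, and *large* otherwise. A small identity follows the lazy rule with each time $t$ replaced by $\arcsin\sqrt t$. It uses $Q(s)\le3/w=b$ batches on average.

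A large size $s$ has *class* $\ell\ge1$ if $4^{\ell-1}<sw^2\le4^\ell$. For $\ell\ge0$, put $d_\ell=w2^{-\ell}$ and $a_\ell=2w-d_\ell$. Then $a_0=w$ and $a_\ell-d_\ell=a_{\ell-1}$. For $\ell\ge1$, define the probability density
$$\kappa_\ell(y)=c_\ell\min\{1,\ (a_\ell-|y|)_+^2/d_\ell^2\}.$$
It is constant on $[-a_{\ell-1},a_{\ell-1}]$ and vanishes outside $[-a_\ell,a_\ell]$, so $1/(4w)\le c_\ell\le1/(2w)$. For $s$ in class $\ell$,
$$\int\frac{(\kappa_\ell')^2}{\kappa_\ell}=\frac{8c_\ell}{d_\ell}\le\frac{4\cdot2^\ell}{w^2}\le8s.\tag{4}$$

For an identity of class $\ell$, draw $W\in[a_{\ell-1},a_\ell]$ with density $-2x\kappa_\ell'(x)$, and draw a uniformly shifted grid with spacing $2W$. Give each sample $z$ an independent copy $Z_z$ of $Z$, and release it at the grid point nearest to $Z_z$. This creates at most $\pi/(4w)+2\le b$ batches.

At a fixed time $t$, this identity has released $\{z:Z_z\le t+\eta\}$. The *offset* $\eta$ is independent of the $Z_z$ and, given $W$, is uniform on $[-W,W]$. Hence $\eta$ has density $\kappa_\ell$. By Appendix D.1, the same description holds in law for a small identity, with $\eta=0$.

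**Step 2: The unsplit agent.** If $m$ is small, then $\tilde G_h=G_h$ and the gain is 1. So let $m$ have class $\ell$, and fix a split, a test $h$ and a time $t$. Let $H$ be the hitting time of $h$ under the times $(Z_z)_{z\in S}$. Then $G_h(t)=\Pr(H\le t+\eta)$ with $\eta\sim\kappa_\ell$, so
$$G_h'(t)=\mathbb E\,\kappa_\ell(H-t).$$

Call the parts of class $\ell$ *top* parts. There are at most three. Let $\rho$ be the maximum of $a_{\ell-1}$ and the absolute offsets of the top parts. Every part's offset lies in $[-\rho,\rho]$, and $\rho\ge w$.

For all $x\ge0$ we have $\Pr(\rho\ge x)\le4w\kappa_\ell(x)$. Indeed, the right side is at least 1 when $x\le a_{\ell-1}$. For larger $x$, a union bound gives $\Pr(\rho\ge x)\le6d_\ell\kappa_\ell(x)\le3w\kappa_\ell(x)$. Since $\rho$ is independent of $H$,
$$\Delta:=\Pr(|H-t|\le\rho)\le4w\,G_h'(t).\tag{5}$$

**Step 3: The split agent.** Give all samples of small parts the cutoff $t_0$, and give large part $i$ the cutoff $t_i+\eta_i$. Let $\chi$ be the value of $h$ on the samples whose $Z_z$ is at most their cutoff. The function $\mathbb E\chi$ is continuously differentiable in $(t_0,(t_i))$. The derivative $\tilde G_h'(t)$ is the sum of its partial derivatives at $(t,\dots,t)$. We bound these in three groups.

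*Large parts of class below $\ell$.* Let $\ell_i$ be the class of part $i$. These partial derivatives sum to $\mathbb E[\chi V]$, where
$$V=-\sum_i\kappa_{\ell_i}'(\eta_i)/\kappa_{\ell_i}(\eta_i)$$
and the sum runs over these parts. The variable $V$ has mean zero and is independent of $(H,\rho)$. By (4), $\mathbb EV^2\le8m$. On the event $|H-t|>\rho$ we have $\chi=\mathbf 1\{H<t\}$, so this event contributes zero. The total is at most $\sqrt{8m}\,\Delta$.

*A top part $i$.* Condition on all $Z_z$ and on the other offsets. Then $\chi=\mathbf 1\{t_i+\eta_i\ge y\}$ for some $y\in[-\infty,\infty]$, and the conditional derivative is $\kappa_\ell(y-t)$. Let $\rho_i\le\rho$ be defined like $\rho$ but without part $i$. If $H>t+\rho_i$, then $y\ge H$. If $H<t-\rho_i$, then $y\le H$. In both cases $\kappa_\ell(y-t)\le\kappa_\ell(H-t)$. In the remaining case, use $\kappa_\ell\le1/(2w)$. By (5), this partial derivative is at most
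$$G_h'(t)+\Delta/(2w)\le3G_h'(t).$$

*Small parts.* Condition on the offsets and on the $Z_z$ of large parts. As a function of the remaining samples, $h$ is either constant, which contributes nothing, or a test with a hitting time $H'$.

If $|H'-t|\le w$, then $|H-t|\le\rho$. To see this, set $t_0=H'$. Then $\chi=1$ and all cutoffs are at most $t+\rho$, so $H\le t+\rho$. Next take any $t_0<t-\rho$. Then $t_0<H'$, so $\chi=0$, and all cutoffs are at least $t_0$. Hence $H>t_0$, which gives $H\ge t-\rho$.

Since $m$ is large, $2\delta<w$. By the signature representation and Lemma E.1, the partial derivative in $t_0$ is at most $4\sqrt m\,\Delta$.

Adding the three bounds, and using (5) and $w\sqrt m>1$, gives
$$\tilde G_h'(t)\le\big(9+4(\sqrt8+4)\,w\sqrt m\big)G_h'(t)\le37w\sqrt m\,G_h'(t).$$
Since $37w=111/b$, Lemma A.2 completes the proof. ∎

## Appendix F. Proof of Theorem 6.1

Write $\lambda=\log m/\log k\ge1$.

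### F.1 Upper Bound

In a one-level release mechanism, let part $i$ have release density $f_i$ and distribution function $F_i$. Let $I_i\in[0,1]$ be the probability that adding part $i$ to the other parts released by time $t$ changes $h$. Then
$$\tilde G_h'(t)=\sum_if_i(t)I_i,\qquad \sum_iF_i(t)(1-F_i(t))I_i^2\le\frac14.\tag{6}$$
The identity is the chain rule. The inequality is Bessel's inequality: the release indicators are independent, the covariance of the $i$th with $h(\tilde X_t)$ is $F_i(1-F_i)I_i$, and $h(\tilde X_t)$ has variance at most $1/4$. With uniform times, (6) and Lemma A.2 show that the Shapley value has gain at most $k$.

For the other bound, put $L=\lfloor2\lambda\rfloor+1\le3\lambda$, and assign size $s$ to class $\ell=\lfloor2\log s/\log k\rfloor$. Sizes up to $m$ have $\ell<L$. Give class $\ell$ the release density $g_\ell/n_\ell$, where
$$g_\ell(t)=\min\{1,(L+\ell+1-|t|)_+\},\qquad n_\ell=2(L+\ell)+1.$$
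For $\ell<L$ we have $2L\le n_\ell\le4L$. This density $f$ and its distribution function $F$ satisfy $\min\{F,1-F\}\ge g_\ell^2/(2n_\ell)$. Hence
$$f^2\le\frac{4}{n_\ell}F(1-F)\le\frac2LF(1-F).$$

Let the agent have class $\ell$, so that $G_h'=g_\ell/n_\ell$. Fewer than $\sqrt k$ parts share this class, and they contribute at most $\sqrt k\,G_h'(t)$ to the first sum in (6). By Cauchy–Schwarz, the parts of lower class contribute at most $\sqrt{k/(2L)}$. Their contribution vanishes unless $|t|\le L+\ell$, and there $G_h'(t)\ge1/(4L)$. By Lemma A.2, the gain is at most
$$\sqrt k+\sqrt{8kL}\le6\sqrt{k\lambda}.\qquad∎$$

### F.2 Lower Bound

The expected payments of a one-level mechanism form a probabilistic value (Weber 1988). That is, for the game $u$ induced on identities,
$$\psi_a(u)=\sum_{C\subseteq\mathcal A\setminus\{a\}}q_a^{\mathcal A}(C)\,[u(C\cup\{a\})-u(C)],$$
where $q_a^{\mathcal A}$ is a probability distribution that may depend on the sizes.

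To verify this here, note that additivity and nonnegativity make $\psi_a$ the restriction of a linear function. By Axiom 1, it depends only on the marginal contributions of $a$. The coefficient $q_a^{\mathcal A}(C)$ is the payment in the monotone game $B\mapsto\mathbf 1\{B\supsetneq C\}$, so it is nonnegative. The game $B\mapsto\mathbf 1\{a\in B\}$ shows that the coefficients sum to one. We call a set drawn from $q_a^{\mathcal A}$ the *predecessors* of $a$.

The next lemma lets us assume the "null player out" property of Derks and Haller (1999).

**Lemma F.1.** *If a one-level mechanism has $R_\psi(m,k)\le R$, then so does some one-level mechanism whose expected payments are unchanged by adding a null identity of size at most $m$.*

*Proof.* For each $s\le m$, independently draw $n_s$ uniformly from $\{1,\dots,M\}$. Define $\psi^M$ by adding $n_s$ null identities of size $s$, for each $s$, and applying $\psi$. The added identities receive nothing, so $\psi^M$ satisfies the axioms. Averaging the inequalities for $\psi$ shows that its gain is at most $R$.

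One further null identity shifts one $n_s$ by one, which changes expected payments by at most $v(D)/M$. There are countably many coefficients $q_a^{\mathcal A}(C)$, all in $[0,1]$. Take a subsequence $M\to\infty$ along which they all converge. The limit has the required properties. ∎

*Proof of the lower bound.* Put $L=\lfloor\lambda\rfloor$. If $L\le2$, apply Theorem 4.1 to an agent with $k$ samples. It gives $R^*(m,k)\ge Q(k)$, which has the required order.

Assume $L\ge3$, and take a mechanism as in Lemma F.1 with finite gain $R=R_\psi(m,k)$. For coalitions $\mathcal A\subseteq\mathcal A'$ with sizes at most $m$, the predecessors of $a\in\mathcal A$ in $\mathcal A'$, intersected with $\mathcal A$, have law $q_a^{\mathcal A}$.

Put $n=k-1$ and $d=\lfloor2n/L\rfloor+1\le n$. Let the background coalition $\mathcal B$ contain $n-1$ identities of each size $k^i$, for $0\le i<L$. For $0\le j\le L$, let $P_j$ be the law of the predecessors of one identity of size $k^j$ added to $\mathcal B$.

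**Step 1: Predecessor sets that nearly determine a rank.** Fix $i<L$, and add to $\mathcal B$ a further $n$ identities of size $k^i$, called *pieces*. For one piece, let $C$ be its predecessors in $\mathcal B$, so that $C\sim P_i$. Let $Y$ be the number of other pieces among its predecessors, and let $J$ be the number of identities of size $k^i$ in $C$.

On the $2n-1$ identities of size $k^i$, symmetry makes the mechanism the Shapley value. So $(J,Y)$ is distributed as two conditionally independent $\mathrm{Bin}(n-1,t)$ variables with $t$ uniform. In particular, $J$ is uniform on $\{0,\dots,n-1\}$. Given $J$, the variable $Y$ is beta-binomial, with
$$\operatorname{Var}(Y\mid J)=\frac{2n(n-1)(J+1)(n-J)}{(n+1)^2(n+2)}\le2(J+1).$$

Let $\mathcal G_i$ be the family of sets $C$ with $P_i(C)>0$ and $\operatorname{Var}(Y\mid C)\le4d$. Since $J$ is a function of $C$, we have $\mathbb E[\operatorname{Var}(Y\mid C)\mid J]\le2d$ whenever $J<d$. Markov's inequality gives
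$$P_i(\mathcal G_i)\ge\frac d{2n}>\frac1L.\tag{7}$$

An integer-valued variable with variance $\sigma^2$ has an atom of mass at least $(1+12\sigma^2)^{-1/2}$. To see this, add an independent uniform variable on $[0,1]$, and recall that a density bounded by $p$ has variance at least $1/(12p^2)$. Hence, for each $C\in\mathcal G_i$, some $r\in\{1,\dots,n\}$ satisfies
$$\Pr(Y=r-1\mid C)\ge\frac1{7\sqrt d}.$$

**Step 2: A split aimed at one such set.** Fix such $C$ and $r$, and let $i<j\le L$. An agent of size $k^j\le m$ can split into $n$ pieces of size $k^i$ and one nonempty remainder. This uses $k$ identities.

For a set of samples $X$, let $B(X)$ be the set of background identities whose data lie wholly in $X$. Put $v(X)=1$ if $B(X)\supsetneq C$, or if $B(X)=C$ and $X$ contains at least $r$ whole pieces. Otherwise put $v(X)=0$. This is a valuation, and the remainder is null in it.

The unsplit agent earns $P_j(C)$. After the split, each piece earns $P_i(C)\Pr(Y=r-1\mid C)$. Therefore
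$$R\,P_j(C)\ge\frac n{7\sqrt d}\,P_i(C)\qquad\text{for all }C\in\mathcal G_i,\ i<j\le L.\tag{8}$$

**Step 3: Summing over scales.** Suppose $R\le n/(14\sqrt d)$. Then (8) gives $P_j(C)\ge2P_i(C)$ whenever $C\in\mathcal G_i$ and $j>i$. For fixed $C$, the numbers $P_i(C)$ with $C\in\mathcal G_i$ at least double from one such index to the next, and the last is at most $P_L(C)/2$. Their sum is thus at most $P_L(C)$. Summing over $C$ gives $\sum_{i<L}P_i(\mathcal G_i)\le1$, which contradicts (7).

We conclude that
$$R>\frac{k-1}{14\sqrt{2(k-1)/L+1}}.$$
Since $k-1\ge k/2$ and $L\ge\lambda/2$, this is at least an absolute constant times $\min\{k,\sqrt{k\lambda}\}$. ∎
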